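# Unimodality Limits the Worst-Case Robustness of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex losses such as the $t$-logistic loss resist outliers better than convex ones, but their risks can have several optima. We prove that for linear classifiers this trade-off is unavoidable in the worst case. Suppose that weighted data in the unit ball of $\mathbb R^d$ have margin $\gamma$, apart from a fraction $\eta$ of arbitrary outliers. Allow any non-negative loss and regularizer and any number of auxiliary parameters, and count limits along minimizing sequences as optimal. Among models with a unique optimal classifier on every weighted dataset, the best worst-case error is $(1+o(1))\min\{1/2,\ \eta\min(d,1/\gamma)\}$ as $\min(d,1/\gamma)$ grows. It is exactly $\min\{1/2,d\eta\}$ when $d$ is an odd prime and $\gamma\le1/d$. The same holds for smooth coercive models without suboptimal stationary points. With at most $k$ optimal classifiers, the worst-case error is still at least $\min\{1/2,\ \frac{\eta}{54}\min(d/k,1/\gamma)\}$. The lower bounds come from Borsuk–Ulam theorems for cyclic groups.

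## 1. Introduction

A linear classifier is commonly trained on a dataset $P$ by minimizing

$$J_P(\theta)=\Omega(\theta)+\mathbb E_{(x,y)\sim P}\,l(x,y,\theta),\tag{1}$$

where $l$ is a loss and $\Omega$ a regularizer. The prediction at $x$ is $\operatorname{sign}\langle w(\theta),x\rangle$. Usually $w(\theta)=\theta$, but $\theta$ may also contain scales, shape matrices or other auxiliary variables.

Suppose that $\|x\|\le1$, and that some unit vector has margin $\gamma$ on all but a fraction $\eta$ of the data. The hinge loss then guarantees error $\eta(1+1/\gamma)$. No convex function of the margin improves on this by more than a constant factor (Long and Servedio, 2011; Ben-David et al., 2012). Motivated by a related failure of convex losses (Long and Servedio, 2010), Ding et al. (2011) study $t$-logistic regression. For $t=2$ and a suitable regularizer, its global minimizers have error only $O(\eta\log\frac1{\eta\gamma})$, as we check in Section 2.

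This gain comes at the cost of a unique optimum. Theorem 10.1 of Ding et al. shows that a non-convex margin loss satisfying mild conditions has two local minima on some dataset, and they suggest that multimodality is connected with robustness. Their theorem does not establish the connection, because a richer model can be non-convex and still unimodal. The Cauchy location likelihood, for instance, is multimodal, but becomes unimodal when the scale is also estimated (Copas, 1975; Kent and Tyler, 1991). One might hope to repair a robust classification loss in the same way.

We show that no such repair exists. Let $p$ be any odd prime with $p\le\min(d,1/\gamma)$.

- Every model with a unique optimal classifier on each weighted dataset has worst-case error at least $\min\{1/2,p\eta\}$ (Theorem 4.2). The loss and regularizer need only be non-negative.
- The same bound holds for every smooth coercive model whose stationary points are all global minimizers on each ordinary, unweighted sample (Theorem 4.3).
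- A model with both properties comes arbitrarily close to error $\eta\min(d,1+1/\gamma)$ (Theorem 4.4). The leading constant in the lower bounds is therefore sharp.
- With at most $k$ optimal classifiers on each weighted dataset, the worst-case error is at least $\min\{1/2,\frac{\eta}{54}\min(d/k,1/\gamma)\}$ (Theorem 5.2). Polynomially many optima suffice for nearly optimal error (Theorem 5.4).

Thus, when $d\ge1/\gamma$, the weakness of convex losses is already a consequence of having a unique optimum. The lower bounds concern adversarial outliers and linear predictors. The two upper-bound constructions use exponentially many parameters and serve only to show how tight the lower bounds are.

The closest earlier results are the convex lower bounds cited above, and their extension to efficient kernel methods by Daniely et al. (2014). Those proofs use convexity. Maronna (1976) found a barrier of order $1/d$ for the breakdown point of monotone affine equivariant M-estimators. Auer et al. (1996) constructed many local minima for particular losses. Topological arguments have been used to prove instability in regression (Ellis, 1998), limits on replicability (Chase et al., 2024), and dimension bounds for convex reductions (Chornomaz et al., 2024). Our lower bounds hold however many parameters the model has.

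Section 2 defines models and their optimal classifiers. Section 3 collects the topological tools. Section 4 treats unimodal models, and Section 5 treats models with several optima. We discuss the scope of the results in Section 6 and conclude in Section 7.

## 2. Models and Robustness

### 2.1 Datasets and Error

A *dataset* is a finitely supported probability distribution $P$ on examples $(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y=\pm1$. Ordinary samples, with repetitions allowed, are the datasets with rational weights. Fix $0<\gamma\le1$ and $0<\eta\le1/2$, and define

$$\operatorname{err}_P(w)=P\big(y\langle w,x\rangle<0\big)+\tfrac12P\big(\langle w,x\rangle=0\big),\qquad
\operatorname{opt}_\gamma(P)=\min_{\|w\|\le1}P\big(y\langle w,x\rangle<\gamma\big).$$

The minimum is always attained at a unit vector.

### 2.2 Optimal Classifiers

A *model* consists of a non-empty set $\Theta$, finite non-negative functions $\Omega$ and $l$ as in (1), and a map $w:\Theta\to\mathbb R^d$. Its set $M(P)$ of *optimal classifiers* consists of all limit points of

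$$\frac{w(\theta_i)}{\max(1,\|w(\theta_i)\|)}\quad\text{along sequences with}\quad J_P(\theta_i)\to\inf J_P.$$

If $\Theta$ is a metric space, $J_P$ has compact sublevel sets and $w$ is continuous, these are just the rescaled weight vectors of the global minimizers. Most of our arguments use only the following property of $M$.

**Definition 2.1** *A* rule *assigns to each dataset $P$ a non-empty subset $M(P)$ of the unit ball, subject to one condition. If $P_i\to P$, all with the same support, and $v_i\in M(P_i)$ converge to $v$, then $v\in M(P)$.*

*The rule has* at most $k$ optima *if every $M(P)$ has at most $k$ elements up to positive scaling. Its* worst-case error *is*

$$\mathcal E(M)=\sup\{\operatorname{err}_P(w):\operatorname{opt}_\gamma(P)\le\eta,\ w\in M(P)\}.$$

**Lemma 2.2** *The optimal classifiers of any model form a rule.*

**Proof** The ball is compact, so $M(P)$ is non-empty. Let $P_i$ and $v_i$ be as in the definition. Non-negativity and the common support give

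$$(1-\epsilon_i)J_P\le J_{P_i}\le(1+\epsilon_i)J_P\quad\text{with }\epsilon_i\to0.\tag{2}$$

Choose $\theta_i$ with $J_{P_i}(\theta_i)\le\inf J_{P_i}+1/i$ whose rescaled weight vector is within $1/i$ of $v_i$. By (2), $J_P(\theta_i)\to\inf J_P$. Hence $v\in M(P)$. ■

### 2.3 The Hinge Loss and the $t$-logistic Loss

Take $w(\theta)=\theta$ and write $u=y\langle\theta,x\rangle$. Let $w^*$ be a unit vector attaining $\operatorname{opt}_\gamma(P)\le\eta$.

The hinge loss $\max(0,1-u)$ bounds the error, and its average at $w^*/\gamma$ is at most $\eta(1+1/\gamma)$. Minimizing it over $\|\theta\|\le1/\gamma$ therefore gives the familiar guarantee

$$\mathcal E\le\eta(1+1/\gamma).\tag{3}$$

For $t=2$, the $t$-logistic loss is $l(u)=\log(1-u+\sqrt{1+u^2})$ (Ding et al., 2011). It is decreasing and $l(0)=\log2$. For $u>0$ it satisfies $l(u)\le1/(2u)$ and $l(-u)\le\log(2+2u)$. Put $r=1/(\eta\gamma)$ and $\Omega(\theta)=\eta\|\theta\|^2/(2r^2)$. Then $J_P(rw^*)\le\eta+\eta\log(4r)$, and so

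$$\mathcal E\le\eta\log_2\frac{11}{\eta\gamma}.\tag{4}$$

We want to know how many optima are needed to pass from (3) to a guarantee like (4).

## 3. Equivariant Maps

Let $p$ be an odd prime and let $\sigma$ be the cyclic shift of coordinates in $\mathbb R^p$. It generates a subgroup $\mathbb Z_p$ of $SO(p)$, which acts on $SO(p)$ by left multiplication. It also acts on

$$W=\Big\{u\in\mathbb R^p:\sum_ju_j=0\Big\},$$

and the action on the unit sphere of $W$ is free. A map is *equivariant* if it commutes with the action.

The first tool is a special case of the theorem of Dold (1983).

**Lemma 3.1** *If $\mathbb Z_p$ acts freely on a $(p-2)$-connected compact manifold $X$, then every continuous equivariant map $X\to W$ has a zero.*

The sharp constant requires the same conclusion for $SO(p)$, which is not highly connected. The computation below is of a kind used for Knaster's problem (see Volovikov, 1992). We use Čech cohomology with coefficients in $\mathbb F_p$, and call a space *acyclic* if it has the cohomology of a point.

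**Lemma 3.2** *Let $\Gamma$ be a compact metric space with a $\mathbb Z_p$-action. Suppose there is a continuous equivariant surjection $\Gamma\to SO(p)$ with acyclic fibres. Then every continuous equivariant map $\Gamma\to W$ has a zero. In particular, this holds for $\Gamma=SO(p)$.*

**Proof** Put $h=(p-1)/2$, and let $\tau\in H^2(B\mathbb Z_p)$ be the standard polynomial generator. The representation $W$ is the sum of the plane rotations through the angles $2\pi j/p$, $1\le j\le h$. Its Euler class is therefore $\pm h!\,\tau^h\ne0$. The total Pontryagin class of $\mathbb R^p=\mathbb R\oplus W$ is

$$\prod_{j=1}^h(1+j^2\tau^2)=1\pm\tau^{2h},\tag{5}$$

because $1^2,\dots,h^2$ are the roots of $X^h-1$ in $\mathbb F_p$.

Let $Y=\mathbb Z_p\backslash SO(p)$. Up to homotopy there is a fibration $SO(p)\to Y\to B\mathbb Z_p$, pulled back from the universal $SO(p)$-bundle. By Borel (1953), $H^*(SO(p))$ is an exterior algebra on classes of degrees $3,7,\dots,4h-1$, which transgress to the Pontryagin classes. By (5), the first $h-1$ of these transgressions vanish. Since differentials are derivations, the Serre spectral sequence has no non-zero differential before page $4h$. Hence $H^j(B\mathbb Z_p)\to H^j(Y)$ is injective for $j<4h$. In particular, the vector bundle $\xi$ over $Y$ with fibre $W$ has non-zero Euler class in $H^{2h}(Y)$.

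The Vietoris–Begle theorem states that a continuous surjection of compact metric spaces with acyclic fibres induces an isomorphism in cohomology (Spanier, 1966). It applies to $\mathbb Z_p\backslash\Gamma\to Y$, so the Euler class remains non-zero on $\mathbb Z_p\backslash\Gamma$. A nowhere zero equivariant map $\Gamma\to W$ would lift this surjection to the sphere bundle of $\xi$. The Euler class pulls back to zero on that bundle, a contradiction. ■

The last tool passes from maps to relations. Chornomaz et al. (2024) use a Borsuk–Ulam theorem for convex relations in a similar role.

**Lemma 3.3** *Let $X$ be a compact metric $\mathbb Z_p$-space on which every continuous equivariant map to $W$ has a zero. Let $\Gamma\subset X\times\mathbb R^d$ be compact, with non-empty fibres $\Gamma_g$ satisfying $\Gamma_{\sigma g}=\Gamma_g$. Let $F:\Gamma\to W$ be continuous, with $F(\sigma g,w)=\sigma F(g,w)$. Then for some $g$,*

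$$0\in\operatorname{conv}\{F(g,w):w\in\Gamma_g\}.$$

**Proof** Suppose not. For each $g$, separation gives a vector of $W$ whose inner product with $F(g,w)$ is positive for all $w\in\Gamma_g$. Since $\Gamma$ is compact, the same vector works in a neighbourhood of $g$. A partition of unity gives a continuous $a:X\to W$ with $\langle a(g),F(g,w)\rangle>0$ on $\Gamma$.

The map $\bar a(g)=\sum_{j=0}^{p-1}\sigma^{-j}a(\sigma^jg)$ is equivariant. Each of its terms has positive inner product with $F(g,w)$. So $\bar a$ has no zero, a contradiction. ■

## 4. Robustness of Unimodal Models

### 4.1 A Family of Datasets

We want to rotate a dataset, but a loss need not be continuous in $x$. We therefore imitate the motion of points by moving weight among fixed examples.

**Lemma 4.1** *Let $L\ne0$ be a subspace of $\mathbb R^d$ and let $0<\rho<1/4$. There is a finite set $Z$ of examples with $x\in L$, and a continuous map $z\mapsto K_z$ from the unit sphere of $L$ to datasets with support $Z$, such that*

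*(a) $K_z(\|yx-z\|\le4\rho)\ge1-\rho$;*

*(b) $\operatorname{err}_{K_z}(w)\ge1/2-\rho$ whenever $\langle w,z\rangle\le0$.*

**Proof** Fix a finite $\mu$-net of the unit ball of $L$, with $\mu\le\rho$. Draw a uniform point from the ball in $L$ with centre $(1-2\rho)z$ and radius $\rho$, and round it to the nearest net point. With probability $\rho$, replace the result by a uniform net point. Call the outcome $z'$, and output $(z',+1)$ or $(-z',-1)$ with equal probability. The resulting weights are positive and continuous in $z$, and (a) holds.

If $w\perp L$, the error is $1/2$. Otherwise let $\langle w,z\rangle\le0$. The rounded point has negative margin whenever the displacement from the centre has component less than $-\mu$ along the projection of $w$ on $L$. The probability of this does not depend on $w$, and it is at least $(1-\rho)/2$ for small $\mu$. The error is then at least $(1-\rho)^2/2\ge1/2-\rho$. ■

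Fix an odd prime $p\le\min(d,1/\gamma)$ and a number $0<\alpha<\min(1/2,p\eta)$. We work in $L=\mathbb R^p\subset\mathbb R^d$. Let $e=(1,\dots,1)/\sqrt p$, and let $s_1,\dots,s_p$ be the normalized projections of the coordinate vectors on $W$. They are permuted cyclically by $\sigma$, and $\langle s_i,s_j\rangle=-1/(p-1)$ for $i\ne j$. For small $\delta>0$, put $z_j=\sqrt{1-\delta^2}\,s_j-\delta e$ and

$$P_g=(1-\alpha)K_{g^Te}+\frac\alpha p\sum_{j=1}^pK_{g^Tz_j},\qquad g\in SO(p).\tag{6}$$

These datasets have a common support, depend continuously on $g$, and satisfy $P_{\sigma g}=P_g$.

*Each $P_g$ has few outliers.* Consider the unit vector $v=ae-\sqrt{1-a^2}\,s_1$. We have $\langle v,e\rangle=a$ and

$$\langle v,z_j\rangle=\frac{\sqrt{1-a^2}\sqrt{1-\delta^2}}{p-1}-a\delta\qquad(j\ne1).$$

Since $(p-1)\gamma\le1-\gamma<\sqrt{1-\gamma^2}$, both quantities exceed $\gamma$ when $a$ is slightly larger than $\gamma$ and $\delta$ is small. Fix such $a$ and $\delta$. For all sufficiently small $\rho<\delta/4$, the classifier $g^Tv$ and Lemma 4.1(a) show that

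$$\operatorname{opt}_\gamma(P_g)\le\alpha/p+\rho\le\eta.\tag{7}$$

*A classifier that treats the $p$ clusters alike is inaccurate.* Let $\bar w$ be the projection of $w$ on $L$, and let $F(g,w)$ be the projection of $g\bar w$ on $W$. The map $F$ is continuous, linear in $w$, and satisfies $F(\sigma g,w)=\sigma F(g,w)$. We claim that

$$F(g,w)=0\quad\Longrightarrow\quad\operatorname{err}_{P_g}(w)\ge\alpha(1-\rho).\tag{8}$$

Indeed, $F(g,w)=0$ means that $\bar w=c\,g^Te$ for some $c$.

- If $c>0$, every point of $L$ within $4\rho$ of some $g^Tz_j$ has margin at most $c(4\rho-\delta)<0$.
- If $c<0$, every point of $L$ within $4\rho$ of $g^Te$ has negative margin, and $1-\alpha\ge\alpha$.
- If $c=0$, the error is $1/2$.

### 4.2 Models with a Unique Optimum

**Theorem 4.2** *Let $p\le\min(d,1/\gamma)$ be an odd prime. Every rule with at most one optimum has $\mathcal E\ge\min\{1/2,p\eta\}$.*

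**Proof** The set $\Gamma=\{(g,w):w\in M(P_g)\}$ is compact by Definition 2.1. By Lemmas 3.2 and 3.3, there is a $g$ for which $0$ lies in the convex hull of $\{F(g,w):w\in M(P_g)\}$. The elements of $M(P_g)$ are positive multiples of one another, and $F$ is linear in $w$. So $F(g,w)=0$ for each of them. Now (7) and (8) give $\mathcal E\ge\alpha(1-\rho)$. Let $\rho\to0$, and then let $\alpha\to\min(1/2,p\eta)$. ■

### 4.3 Optimal Condition and Robustness

Ties between global minimizers might occur only for exceptional weights. The next theorem has a hypothesis that is needed only on a dense set of datasets, such as the ordinary samples.

Call a model *smooth and coercive* if $\Theta=\mathbb R^q$ for some $q$, the functions $\Omega$ and $l$ are $C^2$ in $\theta$, the map $w$ is continuous, and $J_P(\theta)\to\infty$ as $\|\theta\|\to\infty$ for every $P$.

**Theorem 4.3** *Let $p\le\min(d,1/\gamma)$ be an odd prime, and consider a smooth and coercive model. Suppose that on each finite support there is a dense set of weights for which every stationary point of the risk is a global minimizer. Then $\mathcal E\ge\min\{1/2,p\eta\}$.*

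**Proof** We first show that the set $A(P)$ of global minimizers is acyclic for every $P$. Let $J^*=\min J_P$ and $S_c=\{J_P\le J^*+c\}$ for $c>0$. By (2), we can choose $P'$ in the dense set so close to $P$ that $\min J_{P'}<J^*+c/2$ and

$$S_{c/4}\subset C:=\{J_{P'}\le J^*+c/2\}\subset S_c.$$

The function $J_{P'}$ is coercive and has no critical value in $[J^*+c/2,\infty)$. The flow of $-\nabla J_{P'}/\|\nabla J_{P'}\|^2$ therefore deformation retracts $\mathbb R^q$ onto $C$. Thus $C$ is contractible, and the inclusion $S_{c/4}\to S_c$ is null-homotopic. By the continuity of Čech cohomology, the intersection $A(P)$ of the compact sets $S_c$ is acyclic.

Now let $\Gamma=\{(g,\theta):\theta\in A(P_g)\}$, with $P_g$ as in (6) and $\mathbb Z_p$ acting on $g$. This set is closed. It is bounded because the weights of $P_g$ are bounded away from zero, so that all the risks $J_{P_g}$ are within a constant factor of one coercive function. Its projection to $SO(p)$ has acyclic fibres. Lemma 3.2 gives $(g,\theta)\in\Gamma$ with $F(g,w(\theta))=0$. We conclude from (7) and (8) as before. ■

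Equivalently, a smooth and coercive model that beats the bound has suboptimal stationary points for a non-empty open set of weights on some support.

### 4.4 A Matching Model

**Theorem 4.4** *For every $\epsilon>0$ there is a smooth and coercive model with a strictly convex quadratic loss whose optimal classifier $w$ satisfies, for every $P$,*

$$\operatorname{err}_P(w)\le\min(d,1+1/\gamma)\operatorname{opt}_\gamma(P)+\epsilon.$$

**Proof** Let $w_1,\dots,w_N$ be a $\rho$-net of the unit sphere, with $\rho<\gamma$. Put $\varphi_j(x,y)=\mathbf 1[y\langle w_j,x\rangle<\gamma-\rho]$. Take $\Omega=0$ and $l=\|\theta-\varphi(x,y)\|^2$ on $\mathbb R^N$. The minimizer is $\theta=\mathbb E_P\varphi$, and it satisfies $\min_j\theta_j\le\operatorname{opt}_\gamma(P)$. Define the continuous map

$$w(\theta)=\sum_j\lambda_jw_j,\qquad\lambda_j\propto\big(\min_i\theta_i+\rho-\theta_j\big)_+,\qquad\sum_j\lambda_j=1.$$

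At the minimizer, every $j$ with $\lambda_j>0$ has $\mathbb E_P\varphi_j\le\eta':=\operatorname{opt}_\gamma(P)+\rho$.

Let $f=\sum_j\lambda_j\varphi_j$. If $y\langle w,x\rangle\le0$, then $(1-f)(\gamma-\rho)-f\le0$. Markov's inequality gives $\operatorname{err}_P(w)\le\eta'(1+1/(\gamma-\rho))$.

If $w\ne0$, Carathéodory's theorem for cones writes $w$ as a positive combination of at most $d$ vectors $w_j$ with $\lambda_j>0$. An example with $y\langle w,x\rangle\le0$ has $\varphi_j=1$ for one of them, so $\operatorname{err}_P(w)\le d\eta'$. If $w=0$, the same argument with $d+1$ vectors gives $1\le(d+1)\eta'$, and again $\operatorname{err}_P(w)=1/2\le d\eta'$. It remains to take $\rho$ small. ■

**Corollary 4.5** *Let $\mathcal E^*$ be the infimum of $\mathcal E$ over models with at most one optimum, or over the models of Theorem 4.3. As $\min(d,1/\gamma)\to\infty$,*

$$\mathcal E^*=(1+o(1))\min\{1/2,\ \eta\min(d,1/\gamma)\},$$

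*uniformly in $\eta$. If $d$ is an odd prime and $\gamma\le1/d$, then $\mathcal E^*=\min\{1/2,d\eta\}$.*

**Proof** The upper bounds follow from Theorem 4.4 and from a quadratic model with $w\equiv0$, whose error is $1/2$. For the lower bounds, use the largest prime $p\le\min(d,1/\gamma)$. By the prime number theorem, $p=(1-o(1))\min(d,1/\gamma)$. ■

In particular, if $d\ge1/\gamma$ and $\eta\le\gamma/2$, the hinge guarantee (3) is optimal among all these models up to a factor that tends to $1$ as $\gamma\to0$.

## 5. Multimodality

A rule with about $p$ optima could handle the datasets (6) by discarding each cluster in turn. To force more optima, we replace the simplex by many points on a closed curve of low dimension. Any suitable arc of the curve can then serve as the set of outliers.

### 5.1 A Lower Bound for $k$ Optima

We need a standard modification of the Fejér–Korovkin kernel.

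**Lemma 5.1** *For $n\ge2$ there is a polynomial $T(s)=1+2\sum_{h=1}^nc_h\cos hs$ with $|c_h|\le4/3$ such that $T(s)\le0$ for $2\pi/(n+1)\le|s|\le\pi$.*

**Proof** Let $\omega=\pi/(n+1)$. Put $a_r=\sin r\omega$ for $1\le r\le n$, and $a_r=0$ otherwise. Then $\sum_ra_r^2=(n+1)/2$. The even trigonometric polynomial

$$(\cos s-\cos2\omega)\Big|\sum_ra_re^{irs}\Big|^2$$

has degree $n$ and the required sign. Its $h$-th Fourier coefficient is $\sum_rb_ra_{r-h}$, where $b_r=(a_{r-1}+a_{r+1})/2-a_r\cos2\omega$.

Let $\mu=\cos\omega-\cos2\omega>0$. We have $b_r=\mu a_r$, except that $b_0=b_{n+1}=(\sin\omega)/2$. The constant coefficient is thus $\mu(n+1)/2$. At most one of $a_{-h}$ and $a_{n+1-h}$ is non-zero, so by Cauchy–Schwarz every coefficient has absolute value at most $\mu(n+1)/2+(\sin\omega)/2$. Finally,

$$\frac{\sin\omega}{\mu}=\frac{\cos(\omega/2)}{\sin(3\omega/2)}\le\frac{\pi}{3\omega}=\frac{n+1}3.$$

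Dividing by the constant coefficient gives $T$. ■

**Theorem 5.2** *Every rule with at most $k$ optima has*

$$\mathcal E\ge\min\Big\{\frac12,\ \frac\eta{54}\min\Big(\frac dk,\frac1\gamma\Big)\Big\}.$$

**Proof** Put $D=\min(d/k,1/\gamma)$. A single unit vector carrying both labels, with weights $1-\eta$ and $\eta$, shows that $\mathcal E\ge\eta$. We may therefore assume $D\ge12$. Let $n=\lfloor D/6\rfloor$, so that $n\ge2$ and $n\ge D/9$. By Bertrand's postulate there is a prime $p$ with $2nk<p<4nk$. It satisfies $p\le d-2n$.

*The datasets.* For $j\in\mathbb Z_p$ define the unit vector

$$z_j=n^{-1/2}\big(\cos(2\pi hj/p),\ \sin(2\pi hj/p)\big)_{h=1}^n\in\mathbb R^{2n}.$$

Let $R$ be the block rotation with $Rz_j=z_{j+1}$. The Stiefel manifold

$$X=\{g\in\mathbb R^{2n\times(d-1)}:gg^T=I\}$$

is $(d-2n-2)$-connected, and $g\mapsto Rg$ generates a free $\mathbb Z_p$-action on it. Lemma 3.1 therefore applies to $X$.

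Let $e$ be the last coordinate vector of $\mathbb R^d$, and put $\alpha=\min(1,n\eta/3)$. Using Lemma 4.1 with $L=\mathbb R^d$, define

$$P_g=(1-\alpha)K_e+\frac\alpha p\sum_jK_{g^Tz_j}.\tag{9}$$

Then $P_{Rg}=P_g$.

*They have few outliers.* With $c_h$ from Lemma 5.1, put $v=-(c_1,0,\dots,c_n,0)/(2\sqrt n)$. We have $\|v\|\le2/3$ and

$$\langle v,z_j\rangle=\frac{1-T(2\pi j/p)}{4n}.$$

Represent $j$ by an integer with $|j|<p/2$. This inner product is at least $1/(4n)$ unless $|j|<p/(n+1)$. There are at most $2p/(n+1)+1\le5p/(2n)$ exceptions. The vector $g^Tv+e/2$ has norm less than $1$ and has margin $1/2$ at $e$. Since $\gamma\le1/(6n)$, for small $\rho$ we obtain

$$\operatorname{opt}_\gamma(P_g)\le\frac{5\alpha}{2n}+\rho\le\eta.$$

*Counting optima.* On the compact set $\Gamma=\{(g,w):w\in M(P_g)\}$ define $u(g,w)\in\mathbb R^p$ by $u_j=\langle w,g^Tz_j\rangle$. It satisfies $u(Rg,w)=\sigma u(g,w)$.

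Suppose that $u$ never vanishes on $\Gamma$. Its coordinates are then values of a non-constant trigonometric polynomial of degree at most $n$, so no $2n+1$ of them are equal. Let $u^\circ$ be the $(2n+1)$-th largest coordinate, and define

$$b_j(g,w)=\frac{(u_j-u^\circ)_+}{\sum_i(u_i-u^\circ)_+}.$$

The denominator is positive. The probability vector $b$ has at most $2n$ non-zero entries. It is continuous and equivariant, and it is unchanged by positive scaling of $w$.

Apply Lemma 3.3 to $F=b-(1/p,\dots,1/p)$. For some $g$, the uniform vector is a convex combination of the vectors $b(g,w)$ with $w\in M(P_g)$. There are at most $k$ such vectors, and together they cover at most $2nk<p$ coordinates. This is a contradiction.

Hence $u(g,w)=0$ for some $g$ and some $w\in M(P_g)$. By Lemma 4.1(b), $\operatorname{err}_{P_g}(w)\ge\alpha(1/2-\rho)$. Letting $\rho\to0$ gives $\mathcal E\ge\alpha/2\ge\min(1/2,D\eta/54)$. ■

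For example, suppose that a model guarantees error $C\eta$, where $C\eta<1/2$ and $C<1/(54\gamma)$. Then some dataset has at least $d/(54C)$ optimal classifiers. When $C=\log_2\frac{11}{\eta\gamma}$ meets these conditions, this applies to every model that matches the $t$-logistic guarantee (4).

### 5.2 Rotation Invariant Models

A rule is *rotation invariant* if rotating the features rotates $M(P)$ in the same way. Every margin loss with an $L_2$ regularizer has this property. For such rules no finite bound on the number of optima helps by more than a constant factor, even in fixed dimension.

**Corollary 5.3** *Suppose that a rotation invariant rule has $\mathcal E<\min\{1/2,\frac\eta{54}\min(d,1/\gamma)\}$. Then for every prime $p>d$, some dataset supported on at most $p+1$ examples has at least $p$ optimal classifiers that are distinct up to positive scaling.*

**Proof** Since $\mathcal E\ge\eta$, we have $\min(d,1/\gamma)\ge12$. Define $n$ and $\alpha$ as above with $k=1$, and define $z_j$ and $R$ for the given $p$. Embed $\mathbb R^{2n}$ in $e^\perp$ and extend $R$ by the identity. Put weight $1-\alpha$ on $(e,+1)$ and weight $\alpha/p$ on each $(z_j,+1)$. This dataset is invariant under $R$, and $v+e/2$ shows that $\operatorname{opt}_\gamma\le\eta$.

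An optimal $w$ has error less than $\alpha/2$, so $u=(\langle w,z_j\rangle)_j$ is a non-zero element of $W$. Its $p$ cyclic shifts are distinct and have equal norms. They belong to the optimal classifiers $w,Rw,\dots,R^{p-1}w$. ■

### 5.3 Polynomially Many Optima Suffice

Without rotation invariance, the number of optima can be kept polynomial. We break ties with exponential shifts, as in Miller et al. (2013), and keep a short list of shifts by the argument of Newman (1991).

**Theorem 5.4** *For $0<\epsilon\le1$ there is a model with compact $\Theta$ and continuous $w$ that has $O(d^5\log^4(5/\gamma)/\epsilon^2)$ global minimizers on every dataset $P$, each with error at most $\operatorname{opt}_\gamma(P)+\epsilon$.*

**Proof** Take a $\gamma/2$-net $w_1,\dots,w_N$ of the unit sphere, with $N\le(5/\gamma)^d$. Put $\varphi_j=\mathbf 1[y\langle w_j,x\rangle\le0]$ and $\theta(P)=\mathbb E_P\varphi$. Then $\operatorname{err}_P(w_j)\le\theta_j(P)$ and $\min_j\theta_j(P)\le\operatorname{opt}_\gamma(P)$.

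Let $\lambda=\epsilon/\log(4N)$, $\beta=\lambda/12$ and $m=\lceil\log(2N)/\beta^2\rceil$. By Sauer's lemma, $\varphi$ takes at most $(N+1)^d$ values. The set $Q$ of averages of $m$ such values has at most $(N+1)^{dm}$ elements. By Hoeffding's inequality, every $\theta(P)$ is within $\beta$ of $Q$ in the maximum norm.

For a shift $\zeta\in\mathbb R^N$, the *winner* at $\theta$ is the index minimizing $\theta_j-\zeta_j$. The *gap* is the difference between the two smallest of these numbers. Draw the $\zeta_j$ independently from the exponential distribution with mean $\lambda$. Given the other coordinates, the probability that $j$ wins with gap at least $3\beta$ is at least $e^{-3\beta/\lambda}\ge3/4$ times the probability that it wins. Also, $\max_j\zeta_j\le\epsilon$ with probability at least $3/4$. For a fixed $\theta$, the gap is therefore at least $3\beta$ and $\max_j\zeta_j\le\epsilon$ with probability at least $1/2$.

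By a union bound, there is a list of at most $dm\log_2(N+1)+1$ shifts in $[0,\epsilon]^N$ such that each point of $Q$ has gap at least $3\beta$ for one of them. Each $\theta(P)$ then has gap at least $\beta$ for one of them.

Let $\Theta$ consist of the pairs $(\theta,\zeta)$ with $\theta\in[0,1]^N$, $\zeta$ in the list, and gap at least $\beta$. Use the loss $\|\theta-\varphi\|^2$ with $\Omega=0$, and output $w_j$ for the winner $j$. This output is locally constant on $\Theta$. The minimizers are the pairs $(\theta(P),\zeta)$ that lie in $\Theta$, so the length of the list bounds their number. Each winner satisfies $\theta_j(P)\le\min_i\theta_i(P)+\epsilon$. ■

## 6. Discussion

### 6.1 Other Estimators, Intercepts and Multiclass Classification

Any estimator whose weight vector depends continuously on the example weights is, after rescaling, a rule with one optimum. Theorem 4.2 thus covers a fixed number of gradient steps, with fixed step sizes and starting point, on any $C^1$ risk. An estimator that beats the bound must jump under arbitrarily small changes of weight, even if its loss has a bounded gradient.

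The datasets (6) and (9) are invariant under $(x,y)\mapsto(-x,-y)$. On such data an intercept can at most halve the error of a weight vector. The lower bounds therefore hold for affine classifiers with the loss of a factor of two. They also apply to multiclass linear classifiers with ties broken uniformly: use only two labels and take $w=\theta_1-\theta_2$.

### 6.2 Scope of the Lower Bounds

Our statements are about worst-case data. In (6), all outliers except a mass $\rho$ are points of large margin with flipped labels, but an adversary selects them. We make no claim about independent label flips, nonlinear predictors or randomized predictors.

The failure in Theorem 4.2 can take two forms. If the optimal classifier is a single vector and $c\ne0$ in the proof of (8), its mistakes are strict. They then persist under small changes of the weights, and hence with high probability for large samples from $P_g$. If $c=0$, the classifier vanishes on the data, and nearby datasets may be classified well.

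Similarly, the ties in Theorem 5.2 may require special weights. However, if a smooth and coercive model has finitely many global minimizers at such a tie, each is a strict local minimum. All sufficiently close ordinary samples on the same support then have at least as many local minima. The suboptimal stationary points provided by Theorem 4.3 may be saddles.

## 7. Conclusion and Outlook

The connection between robustness and multimodality suggested by Ding et al. (2011) holds for every model of the form (1) with a non-negative loss and regularizer that outputs a linear classifier. With a unique optimum, the worst-case error exceeds the outlier rate by a factor of $(1-o(1))\min(d,1/\gamma)$ until it reaches $1/2$, and this is sharp. With $k$ optima, the factor is still of order $\min(d/k,1/\gamma)$.

Two questions remain. Theorems 5.2 and 5.4 leave a polynomial gap in the number of optima needed for nearly optimal error. It is also open whether the exact factor $d$ in Corollary 4.5 holds when $d$ is not an odd prime.

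## References

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, 1996.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

A. Borel. Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts. *Annals of Mathematics*, 57, 1953.

Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. In *STOC*, 2024.

B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

J. B. Copas. On the unimodality of the likelihood for the Cauchy distribution. *Biometrika*, 62, 1975.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

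N. Ding, S. V. N. Vishwanathan, M. Warmuth, and V. Denchev. $t$-logistic regression. Manuscript, 2011.

A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19, 1983.

S. P. Ellis. Instability of least squares, least absolute deviation and least median of squares linear regression. *Statistical Science*, 13, 1998.

J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 19, 1991.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. In *Advances in Neural Information Processing Systems 24*, 2011.

R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 1976.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

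I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.

A. Yu. Volovikov. A theorem of Bourgin–Yang type for $\mathbb Z_p^n$-action. *Matematicheskii Sbornik*, 183, 1992.
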